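# THE PRICE OF AGREEMENT: HOW FAST CAN A HARMLESS SERVER MOVE WHEN CLIENTS CAN LIE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server that never harms a client gives every client a veto, and a client can exploit this veto by misreporting its gradient. We determine how much progress the server must give up to limit the profit from such lies. The setting has first-order gains, one shared step of norm at most one, and no payments. Suppose that no single client may multiply its gain by more than $R$. Then, over all dimensions and cohort sizes, the best worst-case efficiency is $\alpha^{\theta+o(1)}$ as $\alpha\to0$. Here $\alpha$ is the volume of the agreement cone, and $\theta\in(0,1]$ solves $\theta e^{1-\theta}=1/R$. The exponent is attained by scaling the centroid of the cone by $\alpha^\theta$. We also find the exact exponent in each fixed dimension $d$ when there are at least $d$ clients. A randomized form of the rule keeps its incentive guarantee for finite steps and arbitrary convex losses.

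A second law holds when the true gradients are promised to have margin at least $\gamma$. For $4+8\log(1/\gamma)\le R\le1/\gamma$, with at least $\gamma^{-2}$ clients and dimensions, the best guaranteed gain is $\gamma\exp(-\Theta((\gamma R)^{-2}))$ up to a constant factor. One convex program attains it. The impossibility results assume no symmetry or continuity of the rule.

## 1 INTRODUCTION

Several aggregation methods choose a step that helps every participating client whenever such a step exists (Désidéri, 2012; Hu et al., 2022; Navon et al., 2022). Anonymous (2027) calls the set of these steps the *agreement cone*, and proposes its normalized volume $\alpha$ as a measure of the room for common descent. That work treats $\alpha$ as a diagnostic. A server with exact, honest gradients can step into the cone however narrow it is. It is therefore natural to ask whether the volume limits what any server can do.

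It does once clients choose what to report. Take $n$ clients with orthogonal gradients $e_1,\dots,e_n$. The symmetric unit step gives each a gain of $n^{-1/2}$. Now let client 1 report the direction of

$$e_1-\frac{e_2+\dots+e_n}{\sqrt{n-1}}. \tag{1}$$

Consider a unit step in $\mathbb R^n$ that respects all reports and treats the other clients equally. Its first coordinate is at least $1/\sqrt2$. By pretending to be in conflict, client 1 has multiplied its gain by at least $\sqrt{n/2}$.

The server can discourage this by taking a shorter step when the reports conflict. The question is how much shorter. We call a rule *$R$-truthful* if no lie multiplies the liar's gain by more than $R$. The dimension-free answer is a factor $\alpha^\theta$, where

$$\theta\,e^{1-\theta}=1/R. \tag{2}$$

**Table 1: A little tolerance for lying buys a much longer step.** The last row uses $\log\alpha=-13$, a typical value in the 20-client runs of Anonymous (2027).

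| $R$ | 1 | 1.1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\theta$ | 1 | 0.62 | 0.23 | 0.080 | 0.038 |
| $\alpha^\theta$ | $2\cdot10^{-6}$ | $3\cdot10^{-4}$ | 0.05 | 0.35 | 0.61 |

The contributions are as follows:

- We give a harmless $R$-truthful rule that loses a factor of about $\alpha^\theta$. Its randomized form handles finite steps and all convex losses (Theorem 2).
- We prove that no harmless rule has a better worst-case exponent. This holds in the dimension-free setting, and in each fixed dimension $d\le n$ (Theorem 3, Corollary 4).
- We show that a harmless rule whose guaranteed gain is a fixed power of the margin has $R=\Omega(\min(n,d))$ (Corollary 4).
- Under a margin promise, we prove bounds that match up to constants in the prefactor and the exponent. They require $R$ between order $\log(1/\gamma)$ and $1/\gamma$, and enough clients and dimensions (Theorem 5).

## 2 RELATED WORK

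**Common descent and strategic clients:** MGDA (Désidéri, 2012), FedMGDA+ (Hu et al., 2022) and Nash-MTL (Navon et al., 2022) compute common descent directions from reported gradients. Hu et al. (2026) study a capped variant of MGDA under attack. Incentives have been analyzed for median-type aggregation (El-Mhamdi et al., 2023; Jia, 2026) and for collaborative learning with penalties (Dorner et al., 2023). To our knowledge, no earlier work determines the trade-off between manipulability and progress for rules that protect every client.

**Exact truthfulness:** Random votes between two outcomes are a standard source of truthful rules (Barberà et al., 1998; see also Filos-Ratsikas & Miltersen, 2014). At $R=1$ our rule is of this kind. It is the analogue of the random posted prices of Hagerty & Rogerson (1987). Our hard instances embed the classical holdout problem of Rob (1989) and Mailath & Postlewaite (1990), and the proof of Proposition 7 adapts their information-rent argument. These works impose exact incentive constraints. Our results cover approximate constraints and identify the optimal exponent for every $R$.

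**Incentive ratios:** The parameter $R$ is the incentive ratio of Chen et al. (2011). For private goods, Cole et al. (2013) make Nash bargaining truthful by shrinking each agent's share separately. Bei et al. (2023) interpolate between that mechanism and Nash bargaining. Our margin rule borrows the idea of shrinking by a Nash product. A shared model, however, allows only one shrinking factor for all clients.

## 3 PROBLEM SETUP

### 3.1 Rules and gains

There are $n\ge2$ clients and a model $w\in\mathbb R^d$ with $d\ge2$. A *profile* $g=(g_1,\dots,g_n)$ lists the unit-normalized gradients. A *rule* maps each reported profile to a vector $u(g)$ with $\|u(g)\|\le1$, and the server moves to $w-\eta u(g)$. The first-order *gain* of client $i$ is $\langle g_i,u\rangle$. For a randomized rule, $u(g)$ denotes the mean step.

The rule is *harmless* if $\langle g_i,u(g)\rangle\ge0$ for all $i$ and $g$. For $R\ge1$, it is *$R$-truthful at $g$* if

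$$\langle g_i,u(g_i',g_{-i})\rangle\le R\,\langle g_i,u(g)\rangle\qquad\text{for all }i\text{ and }g_i'. \tag{3}$$

It is *$R$-truthful* if this holds at every profile.

### 3.2 Measuring room and progress

Because the server subtracts $u$, we use the reflected agreement cone

$$\mathcal C=\{x:\langle g_i,x\rangle>0\text{ for all }i\}.$$

For $Z\sim\mathcal N(0,I_d)$, its volume, centroid and margin are

$$\alpha=\Pr[Z\in\mathcal C],\qquad \mu=\mathbb E[Z\mid Z\in\mathcal C],\qquad \gamma(g)=\max_{\|x\|\le1}\min_i\langle g_i,x\rangle .$$

When $\alpha>0$, the most that client $i$ could gain from a harmless step is $b_i=\sup\{\langle g_i,x\rangle:x\in\mathcal C,\ \|x\|=1\}$. The *efficiency* of the rule at $g$ is

$$\operatorname{eff}(g)=\min_i\ \langle g_i,u(g)\rangle/b_i .$$

For $0<a\le1/2$, the best guarantee at volume $a$ is

$$E_{n,d}(R,a)=\sup_u\ \inf_{g:\,\alpha(g)\ge a}\operatorname{eff}(g),$$

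where $u$ ranges over harmless $R$-truthful rules.

### 3.3 The exponent

For $q\in(0,1]$ and integers $k\ge1$, put

$$\psi_k(q)=1+k(1-q^{1/k}),\qquad \psi_\infty(q)=1+\log(1/q).$$

Define

$$\theta_k(R)=\min\{\theta\ge0:\ q^\theta\psi_k(q)\le R\ \text{ for all }q\in(0,1]\}. \tag{4}$$

We have $\psi_k\uparrow\psi_\infty$ and $\psi_\infty(q)\le1/q$. Hence $\theta_k(R)\uparrow\theta_\infty(R)\le1$. Also $\theta_k(1)=1$, and $\theta_k(R)=0$ exactly when $R\ge k+1$.

Maximizing over $q$ shows that $\theta_\infty(R)$ solves (2). In particular, $\theta_\infty(1+\epsilon)=1-\sqrt{2\epsilon}+O(\epsilon)$, and $\theta_\infty(R)\sim1/(eR)$ for large $R$.

## 4 COMPUTING THE STEPS

**The volume lottery:** We first describe the rule for finite steps. Client $i$ has a convex loss $F_i:\mathbb R^d\to\mathbb R$ and exact gain $v_i(x)=F_i(w)-F_i(w-x)$. It reports a measurable set of acceptable steps. The honest report is $\{v_i>0\}$.

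Fix a proposal distribution $\nu$ and an exponent $\theta\in[0,1]$, both independent of the reports. Let $P$ be the intersection of the reported sets. If $\nu(P)=0$, the server does not move. Otherwise it moves with probability $\nu(P)^\theta$, using a step drawn from $\nu$ conditioned on $P$.

No volume estimate is needed to run this lottery.

> **Algorithm 1** VOLUMELOTTERY
>
> **Require:** proposal $\nu$, exponent $\theta\in(0,1]$, fixed acceptance sets
>
> For $j=1,2,\dots$:
> 1. Draw $X_j\sim\nu$.
> 2. If no client rejects $X_j$, return $X_j$.
> 3. With probability $\theta/j$, return $0$.

**Lemma 1 (Exact sampling).** *Algorithm 1 stops almost surely and implements the volume lottery. If $\nu(P)>0$, it draws $\nu(P)^{\theta-1}$ proposals in expectation.*

The server needs only the number of objections to each proposal, which secure aggregation can supply. Random proposals with unanimous acceptance appear in Wilson (2001). The stopping rule is a known Bernoulli factory (Mendo, 2019).

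**The centroid rules:** For first-order gains, only the mean of the lottery matters. Gaussian and spherical proposals give, up to a fixed scaling,

$$u^{\rm G}=\sqrt{e\theta}\;\alpha^\theta\mu,\qquad u^{\rm S}=\alpha^\theta\mu/\mathbb E\|Z\|. \tag{5}$$

Both are zero when $\alpha=0$. Let $V=[g_1,\dots,g_n]$, $G=V^\top V$ and $\xi\sim\mathcal N(0,G)$. Then $\alpha=\Pr[\xi>0]$ and $\mu=VG^{+}\mathbb E[\xi\mid\xi>0]$. So $u^{\rm G}$ is a combination of the client gradients with weights determined by the Gram matrix.

**The damped Nash rule:** Given a target margin $\gamma\le1/R$, let $\Lambda=(\gamma R)^{-2}$ and $\varepsilon=1/(1+\log\Lambda)$. Write $\log_+=\max(\log,0)$. Let $x^*$ minimize the strongly convex function

$$\Phi(x)=\frac{\|x\|^2}{2R^2}+\varepsilon\sum_i\log_+\frac1{\langle g_i,x\rangle}\qquad(x\in\mathcal C), \tag{6}$$

and set $u^{\rm N}=e^{-\Phi(x^*)}x^*/R$. If $\mathcal C$ is empty, set $u^{\rm N}=0$.

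## 5 THEORETICAL ANALYSIS

We first analyze the volume rules, then show that their exponents are optimal, and finally treat the margin promise. All proofs are in Appendix A.

### 5.1 Scaling by volume limits manipulation

**Theorem 2 (Volume rules).** *Let $R\ge1$.*

*(i) **Finite steps.** Let $\nu$ be log-concave, let the losses be convex, and let $\theta=\theta_\infty(R)$. The volume lottery never increases the loss of an honest client. If the other clients report convex sets, no measurable report gives client $i$ more than $R$ times its honest expected gain.*

*(ii) **Dimension-free rule.** With $\theta=\theta_\infty(R)$, the rule $u^{\rm G}$ has norm at most one, is harmless and is $R$-truthful. Whenever $\alpha>0$,*

$$\operatorname{eff}(g)\ge\frac{\sqrt{e\theta}\;\alpha^\theta}{1+\sqrt{2\log(1/\alpha)}}.$$

*(iii) **Fixed dimension.** With $\theta=\theta_{d-1}(R)$, the rule $u^{\rm S}$ has norm at most one, is harmless and is $R$-truthful. Whenever $\alpha>0$, it satisfies $\operatorname{eff}(g)\ge\alpha^\theta/d$.*

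The idea is simple. A lie that keeps a fraction $q$ of the honest agreement region raises the liar's conditional gain by at most $\psi_k(q)$. It also lowers the probability of moving by $q^\theta$. Definition (4) balances these two effects.

### 5.2 No rule has a better exponent

**Theorem 3 (Speed limit).** *Let $m=\min(n,d)$ and $\theta=\theta_{m-1}(R)$. For each $\rho\in(0,1]$ there is a family $\mathcal F_\rho$ of profiles, all satisfying*

$$\alpha(g)\ge(4m)^{-m/2}\rho^{m-1}\qquad\text{and}\qquad\gamma(g)\ge\rho\,m^{-3/2},$$

*such that every harmless $R$-truthful rule has*

$$\inf_{g\in\mathcal F_\rho}\operatorname{eff}(g)\le\sqrt m\;\rho^{(m-1)\theta}.$$

The proof uses cones over simplices. The worst-served client moves its facet inward, which would benefit it unless the server slows down. The new profile is again a cone over a simplex, so the argument repeats and the slowdowns multiply.

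**Corollary 4 (The volume law).** *Fix $R\ge1$.*

*(i) As $a\to0$,*

$$\inf_{n,d}E_{n,d}(R,a)=a^{\theta_\infty(R)+o(1)}.$$

*(ii) If $n\ge d$ and $\theta=\theta_{d-1}(R)$, then*

$$a^\theta/d\ \le\ E_{n,d}(R,a)\ \le\ \sqrt d\,(4d)^{d/2}a^\theta .$$

*(iii) Suppose a harmless $R$-truthful rule always gives every client at least $c\,\gamma(g)^p$, where $p\ge1$ and $c>0$ may depend on $n$ and $d$. Then $R\ge\min(n,d)/(ep)$. If $p=1$, then $R\ge\min(n,d)$.*

Part (iii) covers the minimum-norm step of MGDA, for which $p=2$, and every harmless rule with the same sufficient-descent guarantee. By part (ii), when $n\ge d$, efficiency can stay bounded away from zero on all nonempty cones exactly when $R\ge d$.

### 5.3 Populations with a promised margin

The exact exponents concern narrow cones. A server may care only about populations with a reasonable margin, and may require incentives only there. The slowdown is still exponential, but its dependence on $R$ changes.

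**Theorem 5 (The margin law).** *Let $\gamma\in(0,1)$, $R\ge1$ and $\Lambda=(\gamma R)^{-2}$.*

*(i) Suppose $\Lambda\ge1$ and $R\ge4+4\log\Lambda$. For all $n$ and $d$, the rule $u^{\rm N}$ has norm at most one and is harmless. At each profile with margin at least $\gamma$, it is $R$-truthful and gives every client at least $\gamma e^{-\Lambda}$.*

*(ii) Suppose $n,d\ge\lfloor1/(2\gamma^2)\rfloor\ge4$, and let $\tau,\zeta\ge0$. Suppose that at each profile with margin at least $\gamma$, a rule gives every client at least $\tau$ and satisfies (3) up to an additive error $\zeta$. Then*

$$\tau\le80\,\gamma\,e^{-\Lambda/10240}+4\zeta/R .$$

With $\zeta=0$, the two parts give the law stated in the abstract.

Part (ii) also constrains purely additive incentives. Fix $\beta\in(0,1]$, and suppose a rule guarantees $\tau=\beta\gamma$ while no lie adds more than $\zeta$ to a gain. Apply part (ii) with $R$ equal to a small multiple of $1/\gamma$. For all small $\gamma$, this gives $\zeta\ge c(\beta)>0$. So at some profile one client can gain a constant fraction of the maximal step by lying, however large the cohort is.

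**Scope of the impossibility results:** The slowdown in part (ii) is not confined to rare profiles. Proposition 7 establishes it on average for independently drawn clients, using only an averaged incentive constraint.

Interaction does not remove the limits either. Suppose the losses are linear and a protocol takes $N$ steps, each of norm at most one. Its mean total displacement divided by $N$ is a rule. If the protocol is harmless and $R$-truthful in expected total gain, the bounds apply to its average progress per round.

## 6 CONCLUSION

The volume of the agreement cone has an operational meaning. In the worst case, a harmless server that limits the profit from lying to a factor $R$ must slow down by a power of this volume. Equation (2) gives the dimension-free power, and scaling the centroid of the cone attains it. Under a margin promise, and in the range of Theorem 5, the exponent of the slowdown is of order $(\gamma R)^{-2}$.

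**Limitations and future work:** The volume law is a worst-case statement and does not bound every rule at every profile. We consider lies by one client, and honest reporting is only approximately optimal when $R>1$. The guarantee for Algorithm 1 assumes that acceptance sets stay fixed across proposals, and its running time can be exponential. We have not closed the margin law for $R$ below order $\log(1/\gamma)$, and its constants are loose. We report no experiments. Coalitions, and incentives along nonlinear training trajectories, remain open.

## A PROOFS

We use two standard facts. In both, $\lambda\in[0,1]$.

**(F1)** A log-concave measure satisfies $\nu((1-\lambda)A+\lambda B)\ge\nu(A)^{1-\lambda}\nu(B)^\lambda$ for nonempty convex $A,B$. Gaussian measures are log-concave (Prékopa, 1971).

**(F2)** Let $\nu$ be uniform on $\mathbb S^k$, and let $A,B\subset\mathbb S^k$ be nonempty and open. Suppose a Borel set $M$ contains the point at fraction $\lambda$ of every minimizing geodesic from a point of $A$ to a point of $B$. Then $\nu(M)^{1/k}\ge(1-\lambda)\nu(A)^{1/k}+\lambda\nu(B)^{1/k}$. This is the Brunn–Minkowski inequality under nonnegative Ricci curvature (Cordero-Erausquin et al., 2001).

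### A.1 Proof of Lemma 1

Let $N$ be the iteration at which the server would give up if every proposal were rejected. Then

$$\Pr[N=j]=\frac\theta j\prod_{l<j}\Big(1-\frac\theta l\Big)=(-1)^{j-1}\binom\theta j .$$

The binomial series gives $\sum_j\Pr[N=j]z^j=1-(1-z)^\theta$ for $z\in[0,1]$. Taking $z=1$ shows that $N$ is finite almost surely. Taking $z=1-\nu(P)$ shows that the server gives up with probability $1-\nu(P)^\theta$.

An accepted proposal has law $\nu(\cdot\mid P)$, whatever its index. Each drawn proposal is accepted with probability $\nu(P)$, so $\nu(P)$ times the expected number of draws equals $\nu(P)^\theta$. ∎

### A.2 A tail inequality

The following comparison is of a type familiar from reliability theory (Barlow & Proschan, 1975).

**Lemma 6.** *Let $Y>0$ be a random variable, and let $S(t)=\Pr[Y>t]$. Suppose that on $\{t\ge0:S(t)>0\}$ the function $S^{1/k}$ is concave. For $k=\infty$, suppose instead that $\log S$ is concave there. Then every event $B$ of probability $q>0$ satisfies*

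$$\mathbb E[Y\mid B]\le\psi_k(q)\,\mathbb EY.$$

*If $k<\infty$, then also $\mathbb EY\ge(\operatorname{ess\,sup}Y)/(k+1)$.*

*Proof.* Let $\varphi(v)=(1-v)^k$ on $[0,1)$, or $\varphi(v)=e^{-v}$ on $[0,\infty)$ if $k=\infty$. Let $U$ satisfy $\Pr[U>v]=\varphi(v)$, and put

$$y(v)=\sup\{t\ge0:S(t)\ge\varphi(v)\}.$$

Then $y$ is nondecreasing and $y(U)$ has the law of $Y$. By hypothesis, the set $\{(v,t):t\ge0,\ S(t)\ge\varphi(v)\}$ is convex, so $y$ is concave. Since $y(0)\ge0$, the ratio $y(v)/v$ is nonincreasing.

Choose $v_0$ with $\varphi(v_0)=q$. Reweight the law of $U$ by $U$. Under this law, conditioning on $U>v_0$ cannot increase the mean of $y(U)/U$. Therefore

$$\mathbb E[Y\mid B]\le\mathbb E[y(U)\mid U>v_0]\le\frac{\mathbb E[U\mid U>v_0]}{\mathbb EU}\,\mathbb EY .$$

For finite $k$, the last ratio is $(k+1)v_0+(1-v_0)=1+kv_0$. For $k=\infty$, it is $1+v_0$. In both cases it equals $\psi_k(q)$.

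For the last claim, take any $b>0$ with $S(b)>0$. Concavity and $S(0)=1$ give $S(t)\ge(1-t/b)^k$ on $[0,b]$. Integrating gives $\mathbb EY\ge b/(k+1)$. ∎

### A.3 Proof of Theorem 2

**The incentive bound.** Fix client $i$, and let $D$ be the intersection of the other reported sets. Honest reporting yields $P=D\cap\{v_i>0\}$, and a lie yields some $P'\subset D$. On $P'\setminus P$ we have $v_i\le0$. So if $\nu(P'\cap P)=0$, the lie has nonpositive expected gain and there is nothing to prove.

Otherwise let $q=\nu(P'\cap P)/\nu(P)$, and let $Y=v_i(X)$ with $X\sim\nu(\cdot\mid P)$. Suppose Lemma 6 applies to $Y$ with parameter $k$, and let $\theta=\theta_k(R)$. Since $\theta\le1$, the expected gain from the lie is

$$\nu(P')^{\theta-1}\!\int_{P'}v_i\,d\nu\ \le\ \nu(P'\cap P)^{\theta-1}\!\int_{P'\cap P}v_i\,d\nu\ \le\ q^\theta\psi_k(q)\,\nu(P)^\theta\,\mathbb EY. \tag{7}$$

The honest expected gain is $\nu(P)^\theta\mathbb EY$. By (4), the ratio is at most $R$.

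**Part (i).** The sets $D_t=D\cap\{v_i>t\}$ are convex. Concavity of $v_i$ gives $(1-\lambda)D_s+\lambda D_t\subset D_{(1-\lambda)s+\lambda t}$. By (F1), $\log S$ is concave, so (7) holds with $k=\infty$. Every step taken lies in each reported set, so no honest client is harmed.

**Part (ii).** Harmlessness and $R$-truthfulness follow from part (i), with Gaussian $\nu$ and linear gains. Put $H=\log(1/\alpha)$. Jensen's inequality gives

$$\alpha\,e^{\|\mu\|^2}\le\mathbb E\big[e^{\langle\mu,Z\rangle}\mathbf 1_{\mathcal C}(Z)\big]\le e^{\|\mu\|^2/2},$$

so $\|\mu\|\le\sqrt{2H}$. Hence $\|u^{\rm G}\|\le\sqrt{2e\theta H}\,e^{-\theta H}\le1$.

Take a unit vector $y\in\mathcal C$ and $t\ge0$. The set $\mathcal C+ty$ lies in $\mathcal C$, and on it $\langle g_i,x\rangle>t\langle g_i,y\rangle$. By Jensen's inequality again,

$$\Pr[Z\in\mathcal C+ty]=\mathbb E\big[\mathbf 1_{\mathcal C}(Z)\,e^{-t\langle y,Z\rangle-t^2/2}\big]\ge\alpha\,e^{-t\|\mu\|-t^2/2}.$$

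Integrating the tail gives $\langle g_i,\mu\rangle\ge\langle g_i,y\rangle I$, where $I=\int_0^\infty e^{-t\|\mu\|-t^2/2}dt$.

We have $\int_0^\infty(\|\mu\|+t)e^{-t\|\mu\|-t^2/2}dt=1$. Under the density proportional to $e^{-t\|\mu\|-t^2/2}$, the mean of $t$ is at most $\sqrt{2/\pi}<1$. Thus $I\ge1/(1+\|\mu\|)$. Taking the supremum over $y$ proves the efficiency bound.

**Part (iii).** Let $\nu$ be uniform on $\mathbb S^{d-1}$. The mean of the lottery is $u^{\rm S}$, which is therefore harmless and has norm at most one.

The set $\mathcal C\cap\mathbb S^{d-1}$ lies in an open hemisphere and is geodesically convex. Along a unit-speed geodesic inside it, the function $f=\langle g_i,\cdot\rangle$ satisfies $f''=-f<0$, so it is concave. Applying (F2) to its superlevel sets shows that $S^{1/(d-1)}$ is concave.

Hence (7) holds with $k=d-1$. The last claim of Lemma 6 gives $\mathbb EY\ge b_i/d$. ∎

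### A.4 Proof of Theorem 3

**The family.** Let $k=m-1$, $\mathbf 1=e_1+\dots+e_m$ and $h(x)=\langle\mathbf 1,x\rangle$. Take $t\in\mathbb R^m_{\ge0}$ with $\sum_jt_j=1-\rho$. Client $j\le m$ has the direction of $e_j-t_j\mathbf 1$. Any further clients have the direction of $\mathbf 1$. These profiles form $\mathcal F_\rho$.

Write

$$s_j^t(x)=x_j-t_jh(x),\qquad\text{so that}\qquad\sum_{j\le m}s^t_j(x)=\rho\,h(x). \tag{8}$$

By (8), the further clients are redundant. In the first $m$ coordinates, $\mathcal C$ is the cone over the interior of $t+\rho\Sigma$, where $\Sigma$ is the probability simplex. Every point of $\Sigma$ has norm between $m^{-1/2}$ and $1$.

The Gaussian measure of the cone over a set $B\subset\Sigma$ is proportional to $\int_B\|y\|^{-m}dy$. For $B=\Sigma$, it equals $2^{-m}$. Therefore $\alpha\ge2^{-m}m^{-m/2}\rho^k$.

At the point $t+\rho\mathbf 1/m$, each $s^t_j$ equals $\rho/m$ and $h$ equals $1$. The unnormalized gradients have norm at most $\sqrt m$. Therefore $\gamma\ge\rho m^{-3/2}$.

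**The recursion.** Let $u(t)$ be the step at profile $t$, and put

$$\ell(t)=\frac1\rho\min_{j\le m}s_j^t(u(t)),\qquad A(\rho)=\inf_{t\in\mathcal F_\rho}\ell(t).$$

Harmlessness gives $\ell(t)\ge0$. The vertex $t+\rho e_j$ has norm at most one, and $s_j^t=\rho$ there. It follows that $\operatorname{eff}\le\ell(t)$. Also $A(1)\le m^{-1/2}$, and (8) gives $h(u(t))\ge m\,\ell(t)$.

Fix $t\in\mathcal F_\rho$ and $r\in(0,1]$, and let $j$ attain the minimum in $\ell(t)$. Client $j$ alone can change the profile to $t'=t+(1-r)\rho e_j\in\mathcal F_{r\rho}$. Inequality (3) is homogeneous in the true gradient, so

$$R\rho\,\ell(t)\ \ge\ s_j^t(u(t'))\ =\ s_j^{t'}(u(t'))+(1-r)\rho\,h(u(t'))\ \ge\ \rho\,\big(r+(1-r)m\big)\,\ell(t').$$

Since $r+(1-r)m=\psi_k(r^k)$, taking infima gives

$$A(r\rho)\le\frac{R}{\psi_k(r^k)}\,A(\rho). \tag{9}$$

**Solving the recursion.** We show that

$$A(\rho)\le\sqrt m\,\rho^{k\theta}. \tag{10}$$

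*Case $R\ge m$.* Here $\theta=0$, and $\ell(t)\le h(u(t))/m\le1$.

*Case $R=1$.* Here $\theta=1$. Apply (9) $N$ times with $r=\rho^{1/N}$. This gives

$$A(\rho)\le\big(1+k(1-\rho^{1/N})\big)^{-N},$$

and the right side tends to $\rho^k$ as $N\to\infty$.

*Case $1<R<m$.* Here $0<\theta<1$. By minimality in (4), the maximum of $q^\theta\psi_k(q)$ equals $R$. This function tends to $0$ as $q\to0$ and equals $1$ at $q=1$, so the maximum is attained at some $q\in(0,1)$. With $r=q^{1/k}$, inequality (9) becomes $A(r\rho)\le q^\theta A(\rho)$.

Choose $N\ge0$ with $r^{N+1}<\rho\le r^N$. One further use of (9), together with $\psi_k\ge1$, gives

$$A(\rho)\le R\,A(r^N)\le\frac{R\,q^{N\theta}}{\sqrt m}=\frac{\psi_k(q)\,q^{(N+1)\theta}}{\sqrt m}\le\sqrt m\,\rho^{k\theta}.$$

This proves (10), and hence the theorem. ∎

### A.5 Proof of Corollary 4

Apply Theorem 3 with $\rho^{m-1}=(4m)^{m/2}a$. It gives

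$$E_{n,d}(R,a)\le\sqrt m\,(4m)^{m/2}a^{\theta_{m-1}(R)}. \tag{11}$$

If this choice has $\rho>1$, then (11) holds anyway, because efficiency is at most one.

Part (ii) follows from (11) and Theorem 2(iii).

For part (i), Theorem 2(ii) gives the lower bound, uniformly in $n$ and $d$. For the upper bound, fix $m$ in (11), let $a\to0$, and then use $\theta_{m-1}(R)\uparrow\theta_\infty(R)$.

For part (iii), let $k=m-1$ and $\theta=\theta_k(R)$. We have $\|e_j-t_j\mathbf 1\|^2\ge(1-t_j)^2+t_j^2\ge1/2$. So at profile $t$, some client gains at most $\sqrt2\,\rho\,\ell(t)$. By (10),

$$c\,(\rho m^{-3/2})^p\le\sqrt{2m}\,\rho^{1+k\theta}\qquad\text{for all }\rho\in(0,1].$$

Letting $\rho\to0$ gives $k\theta\le p-1$. Definition (4) then yields $R\ge r^{p-1}(1+k(1-r))$ for all $r\in(0,1]$. For $p>1$, take $r=1-1/p$ to obtain $R\ge m/(ep)$. For $p=1$, let $r\to0$ to obtain $R\ge m$. ∎

### A.6 Proof of Theorem 5(i)

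Suppose $\mathcal C$ is nonempty. The function $\Phi$ diverges at infinity and at the boundary of $\mathcal C$, so $x^*$ exists and lies in $\mathcal C$. Hence the rule is harmless. With $z=\|x^*\|/R$, its norm is at most $ze^{-z^2/2}\le1$.

**Progress.** Suppose the margin is at least $\gamma$. Choose $y$ with $\|y\|\le1/\gamma$ and $\langle g_i,y\rangle\ge1$ for all $i$. Then $\Phi(x^*)\le\Phi(y)\le\Lambda/2$, and so $\|x^*\|\le1/\gamma$.

Put $s_i=\langle g_i,x^*\rangle$. The optimality condition is $x^*/R^2=\sum_i\lambda_ig_i$, where

$$\lambda_i=\varepsilon/s_i\ \text{ if }s_i<1,\qquad\lambda_i\in[0,\varepsilon]\ \text{ if }s_i=1,\qquad\lambda_i=0\ \text{ if }s_i>1 .$$

Taking the inner product with $y$ gives $\sum_i\lambda_i\le\Lambda$. Since $\varepsilon\le1\le\Lambda$, every client has $s_i\ge\varepsilon/\Lambda$. Using $1/R=\gamma\sqrt\Lambda$, each gain is at least

$$\frac{\gamma\,e^{-\Lambda/2}}{\sqrt\Lambda\,(1+\log\Lambda)}\ \ge\ \gamma e^{-\Lambda}.$$

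The last step uses $1+\log\Lambda\le2\sqrt{\Lambda/e}$ and $\Lambda e^{-\Lambda/2}\le2/e$.

**Incentives.** Fix $i$, and write $s=s_i$ and $\lambda=\lambda_i$. Let $\Psi$ be $\Phi$ without client $i$'s term, defined on the cone of the other clients. It is $R^{-2}$-strongly convex, and $\lambda g_i$ is a subgradient of $\Psi$ at $x^*$.

Suppose a lie produces the minimizer $x'$, and let $s'=\langle g_i,x'\rangle$. We may assume $s'>0$. The liar's own term is nonnegative, so the new minimum value is at least

$$\Psi(x')\ge\Psi(x^*)+\lambda(s'-s)+\frac{(s'-s)^2}{2R^2}.$$

The ratio of the gain from lying to the honest gain is therefore at most

$$\frac{s'}{s}\,\min(1,s)^{-\varepsilon}\exp\Big(-\lambda(s'-s)-\frac{(s'-s)^2}{2R^2}\Big). \tag{12}$$

*Case $s<1$.* Here $\lambda=\varepsilon/s$ and $s\ge\varepsilon/\Lambda$. Since $ze^{-\varepsilon(z-1)}\le1/\varepsilon$ for all $z>0$, expression (12) is at most

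$$\varepsilon^{-1}(\Lambda/\varepsilon)^\varepsilon\le e^{1+1/e}(1+\log\Lambda)\le R .$$

*Case $s\ge1$ and $s'\le s$.* If $s>1$, then $\lambda=0$ and (12) is at most $1$. If $s=1$, it is at most $s'e^{1-s'}\le1$.

*Case $s\ge1$ and $s'=s+z$ with $z>0$.* Expression (12) is at most $(1+z)e^{-z^2/(2R^2)}\le1+R/\sqrt e$. This is at most $R$, because $R\ge4$. ∎

### A.7 Independent clients and proof of Theorem 5(ii)

Let $4\le m\le\min(n,d)$, $T=4R$ and $p=1/(10T^2)$. Put $\mathbf 1=e_1+\dots+e_m$. Draw independent Bernoulli($p$) variables $\sigma_1,\dots,\sigma_m$, and let $K=\sum_j\sigma_j$.

Client $j\le m$ has the direction of $e_j-\sigma_j(T/m)\mathbf 1$. Any further clients have the direction of $\mathbf 1$.

Let $\mathcal T$ be the event $mp/2\le K\le2mp$. Chernoff's bounds give

$$\delta:=\Pr[\mathcal T^c]\le\bar\delta:=2e^{-m/(1280R^2)}.$$

**Proposition 7 (Typical populations).** *Every profile with $K\le2mp$ has margin at least $(2m)^{-1/2}$. Suppose a rule is harmless on these profiles and satisfies*

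$$\mathbb E[u_j\mid\sigma_j=1]\le R\,\mathbb E[u_j\mid\sigma_j=0]+\zeta\qquad\text{for all }j\le m. \tag{13}$$

*Then*

$$\mathbb E\big[\mathbf 1_{\mathcal T}\min_i\langle g_i,u\rangle\big]\le14\sqrt{\bar\delta/m}+2\zeta/R .$$

Condition (13) is the incentive constraint of a client with gradient $e_j$, averaged over the other clients.

*Proof.* The vector $e_j-(T/m)\mathbf 1$ has squared norm $1+(T^2-2T)/m$. Its norm therefore lies between $1$ and $1+T/2$. Let $h(x)=\langle\mathbf 1,x\rangle/m$.

For the margin, take $x_j=1+2T\sigma_j$ for $j\le m$, with all other coordinates zero. If $K\le2mp$, then $h(x)\le3/2$ and $\|x\|^2\le m+5T^2K\le2m$. A client with $\sigma_j=1$ has $x_j-Th(x)\ge1+T/2$. So $\langle g_i,x\rangle\ge1$ for every client, and the margin bound follows.

On $\mathcal T$, harmlessness gives $u_j\ge\sigma_jTh(u)$ for all $j\le m$. Summing gives $(m-TK)h(u)\ge0$. Since $TK<m$, we get $h(u)\ge0$ and $u_j\ge0$. The smallest gain is at most the average gain of the first $m$ clients, which is at most $h(u)$. It therefore suffices to bound $W=\mathbb E[\mathbf 1_{\mathcal T}h(u)]$.

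We average each side of (13) over $j$, and use $\|u\|\le1$ outside $\mathcal T$. On the left, Cauchy–Schwarz gives $\mathbb E[\sqrt K\,\mathbf 1_{\mathcal T^c}]\le\sqrt{mp\delta}$, so

$$\frac1{mp}\,\mathbb E\sum_j\sigma_ju_j\ \ge\ \frac T2\,W-\frac{\mathbb E[\sqrt K\,\mathbf 1_{\mathcal T^c}]}{mp}\ \ge\ 2RW-R\sqrt{160\,\delta/m}.$$

On the right, $p\le1/160$ gives

$$\frac1{m(1-p)}\,\mathbb E\sum_j(1-\sigma_j)u_j\ \le\ \frac{160}{159}\Big(W+\frac\delta{\sqrt m}\Big).$$

Substituting both bounds into (13) and using $\delta\le\sqrt\delta$, we obtain

$$\frac{158}{159}\,W\le\Big(\sqrt{160}+\frac{160}{159}\Big)\sqrt{\frac\delta m}+\frac\zeta R .$$

This implies $W\le14\sqrt{\bar\delta/m}+2\zeta/R$. ∎

**Proof of Theorem 5(ii).** Take $m=\lfloor1/(2\gamma^2)\rfloor$, so that $m\ge1/(4\gamma^2)$. Profiles with $K\le2mp$ then have margin at least $\gamma$. On the profiles with $K>2mp$, replace the step by zero.

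Consider a client with $\sigma_j=0$ that reports $\sigma_j=1$.

- If the reported profile has $K\le2mp$, so does the true one, and the assumed incentive inequality applies.
- Otherwise the lie gains zero, while the honest gain is nonnegative.

By independence, the modified rule satisfies (13). Proposition 7 gives

$$\tau(1-\bar\delta)\le14\sqrt{\bar\delta/m}+2\zeta/R.$$

If $\bar\delta\le1/2$, it follows that

$$\tau\le28\sqrt{\bar\delta/m}+4\zeta/R. \tag{14}$$

If $\bar\delta>1/2$, the profile with $K=0$ gives $\tau\le m^{-1/2}$, so (14) still holds. Substituting $m\ge1/(4\gamma^2)$ into (14) gives $\tau\le80\gamma e^{-\Lambda/10240}+4\zeta/R$. ∎
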